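# Sharp Last-Iterate Guarantees for the Frank-Wolfe Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how large the Frank-Wolfe (FW) gap $G_k$ can be at the current iterate when a concave function with curvature constant at most $C$ is maximized over a compact convex set. For every predetermined step-size sequence that begins with a full step, the worst case is, within an absolute factor, the optimality gap bound of Freund and Grigas plus a time-reversed copy of that bound. For the step-size $2/(k+2)$ the worst case is $(1+o(1))C\ln k/k$. No predetermined sequence improves on $\frac12C\ln k/k$ by a constant factor at all large $k$, while the optimum for a horizon fixed in advance is $(\pi^2/2+o(1))C/k$. The classical adaptive rules are polynomially worse: the worst case is $Ck^{-2/3+o(1)}$ for the short step $\min\{1,G_k/C\}$ and $\Theta(Ck^{-1/2})$ for exact line-search. Our lower bounds use instances that depend on $k$, have dimension about $k$, and break ties in the subproblem adversarially.

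## 1 Introduction

The Frank-Wolfe method [6] maximizes a smooth concave function over a compact convex set by solving linear optimization subproblems. Each subproblem also produces the FW gap $G_k$, which bounds the suboptimality of the current iterate and is the usual stopping test. For differentiable objectives with minmax structure, $G_k$ further bounds the duality gap between the iterate and its optimal response [7, Proposition A.1].

The general theory of this certificate concerns the *best* iterate. Clarkson [3] and Jaggi [10] proved that $\min_{i\le k}G_i=O(C/k)$, where $C$ is the curvature constant. Freund and Grigas [7] bounded this minimum, and the optimality gap, for arbitrary step-size sequences; see [2] for a survey. But the gaps are not monotone, and these results do not say which iterate is good. For $G_k$ itself, the only general bound we know in the Frank-Wolfe literature is $O(C/\sqrt k)$, deduced from the optimality gap. Last-iterate rates are known under additional structure, such as growth conditions [16] or, for variational inequalities, a polyhedral domain [8].

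Our first group of results characterizes the worst case of $G_k$ for all predetermined step-sizes. Write the $k$-th iterate as a convex combination of subproblem solutions with weights $r_0,\dots,r_{k-1}$. The optimality gap bound of [7] then reads $\frac12CP_k$, and we pair it with a second quantity $D_k$:
$$P_k=\sum_{j=0}^{k-1}\frac{r_j^2}{r_0+\dots+r_j}\ ,\qquad D_k=\min_{t>0}\Big\{t+\sum_{j=0}^{k-1}\frac{r_j^2}{r_{j+1}+\dots+r_{k-1}+t}\Big\}\ . \tag{1}$$
In Section 2 we prove that $G_k\le\frac12C(P_k+D_k)$, and that quadratic objectives attain this within an absolute factor for every sequence. We also show that the factor $\frac12$ is asymptotically exact for all small weights, apart from the earliest and the very latest.

The second group, in Section 3, evaluates and optimizes this formula. The step-size $2/(k+2)$ gives $G_k\le C(\ln(k+1)+4)/(k+1)$ at every iterate, and the leading constant is sharp. No predetermined sequence removes the logarithm at all $k$. If the horizon is known, the logarithm can be removed, and we find the optimal constant $\pi^2/2$ and steps that attain it.

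The third group, in Section 4, treats steps computed from the iterate. Exact line-search and the short step both have optimality gap $O(C/k)$, yet their FW gaps have worst-case exponents $1/2$ and $2/3$. The dynamic warm-start rule of [7], run with a known bound $C$, achieves $O(C\ln k/k)$. Figure 1 collects these rates. Section 5 extends the upper bound to randomized block updates, where the gaps are not computed and the best iterate cannot be read off.

The closest earlier work concerns subgradient methods, which are dual to the Frank-Wolfe method [1, 7]. Shamir and Zhang [15] proved last-iterate bounds with a logarithmic loss by comparing late iterates with earlier ones. Versions for general schedules and for mirror descent appear in [4, 14, 17]. Our upper bound adapts this idea, and for objectives that are smooth in a norm we expect that the order $\ln k/k$ could also be extracted from [1] and [14]. Harvey et al. [9] showed that the logarithm occurs for standard schedules, and one of our quadratic examples generalizes theirs. In the same setting, Jain et al. [11] removed the logarithm for a known horizon, Kornowski and Shamir [12] showed that horizon-free schedules lose some power of it, and Zamani and Glineur [18] found a polynomial loss for Polyak's step. To our knowledge, the two-sided formula (1), the construction that makes it exact, and the resulting sharp constants and exponents are new.

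### 1.1 Notation

We write $e_j$ for unit vectors, $x_j$ for the coordinates of a vector $x$, and $\|\cdot\|$ for the Euclidean norm. Subscripts on $\lambda$ always index iterates. Empty sums are $0$ and empty products are $1$.

## 2 The Frank-Wolfe Method

Let $Q$ be a compact convex set in a finite-dimensional space, let $h$ be concave and differentiable on $Q$, and let $h^*=\max_{\lambda\in Q}h(\lambda)$.

> **Method 1: Frank-Wolfe method for maximizing $h$.** Start at $\lambda_0\in Q$. At iteration $k\ge0$:
> 1. Let $\tilde\lambda_k$ be any maximizer of $\nabla h(\lambda_k)^T\lambda$ over $Q$.
> 2. Set $G_k\leftarrow\nabla h(\lambda_k)^T(\tilde\lambda_k-\lambda_k)$.
> 3. Set $\lambda_{k+1}\leftarrow\lambda_k+\alpha_k(\tilde\lambda_k-\lambda_k)$, where $\alpha_k\in[0,1]$.

Concavity gives $G_k\ge h^*-h(\lambda_k)$. The curvature constant $C_{h,Q}$ of [3, 10] is the least $C$ such that
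$$h(\lambda+\alpha(\lambda'-\lambda))\ge h(\lambda)+\alpha\nabla h(\lambda)^T(\lambda'-\lambda)-\tfrac12C\alpha^2\quad\text{for all }\lambda,\lambda'\in Q,\ \alpha\in[0,1].$$
Throughout, $C>0$ is a finite upper bound on $C_{h,Q}$. Thus
$$h(\lambda_{j+1})\ge h(\lambda_j)+\alpha_jG_j-\tfrac12C\alpha_j^2\ . \tag{2}$$
Applying this to a trial step of any size $a\in(0,1]$ gives
$$G_k\le\frac{h^*-h(\lambda_k)}{a}+\frac{Ca}{2}\ , \tag{3}$$
which is the source of the bound $O(C/\sqrt k)$.

For a fixed $k$ we define three auxiliary sequences:
$$p_j=\prod_{i=j+1}^{k-1}(1-\alpha_i),\qquad z_j=1-p_j,\qquad r_j=\alpha_jp_j=p_j-p_{j-1}\ .$$
Here $-1\le j<k$ for $p_j$ and $z_j$, and $0\le j<k$ for $r_j$. Then $\lambda_k=p_{s-1}\lambda_s+\sum_{j=s}^{k-1}r_j\tilde\lambda_j$ for $0\le s\le k$, and $z_j=r_{j+1}+\dots+r_{k-1}$.

We call a step-size sequence *predetermined* if it is fixed before the run, $\alpha_0=1$ (the pre-start step of [7]), and $\alpha_j<1$ for $j\ge1$. In that case $p_j=r_0+\dots+r_j$ and $P_k=\sum_j\alpha_jr_j$. For such a sequence, let $\mathcal G_k$ be the supremum of $G_k$ over all instances with $C_{h,Q}\le1$, in all dimensions, and over all runs of Method 1. By scaling, the worst case under the bound $C$ is $C\mathcal G_k$.

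The first theorem limits how far the gap can rebound from any earlier value.

**Theorem 2.1.** *Let the step-sizes in $[0,1]$ be chosen in any manner. For all $0\le s\le k$ and $t>0$,*
$$G_k\le p_{s-1}G_s+\frac C2\Big[\sum_{j=s}^{k-1}\alpha_jr_j+t+\sum_{j=s}^{k-1}\frac{r_j^2}{z_j+t}\Big]. \tag{4}$$

The second shows that little is lost, whatever the sequence.

**Theorem 2.2.** *For every predetermined sequence and every $k\ge1$,*
$$\tfrac1{170}(P_k+D_k)\le\mathcal G_k\le\tfrac12(P_k+D_k).$$
*Moreover, some instance with $C_{h,Q}\le1$ has $h^*-h(\lambda_k)\ge P_k/144$. Both lower bounds are attained with quadratic objectives.*

Since $h^*-h(\lambda_k)\le\frac12CP_k$ by [7, Theorem 2.1 and Proposition 3.1], that bound is also tight within an absolute factor for every sequence.

The third theorem identifies the leading constant. Because $\frac1{p_jz_j}=\frac1{p_j}+\frac1{z_j}$, each term below is the sum of the $j$-th terms of $P_k$ and $D_k$, with $t=0$.

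**Theorem 2.3.** *For every $\eta\in(0,\frac12]$ there is $M=M(\eta)$ with the following property. For every predetermined sequence, every $k\ge1$, and all $\rho>0$ and $\zeta\ge M\rho$,*
$$\mathcal G_k\ge\frac{1-\eta}{2}\sum_{j\in J}\frac{r_j^2}{p_jz_j}-\frac{M\rho^2}{\zeta}\ ,\qquad J=\{j:\ r_j\le\rho,\ p_j\ge\eta,\ z_j\ge\zeta\}.$$

We will often evaluate (4) as follows. If $r_j\le\rho$ for $s\le j<k$, then the choice $t=2\rho$ gives
$$t+\sum_{j=s}^{k-1}\frac{r_j^2}{z_j+t}\le\rho\big(2+\ln(1+1/\rho)\big). \tag{5}$$
Indeed, $\frac{r_j}{z_j+2\rho}\le\frac{r_j}{z_{j-1}+\rho}\le\ln\frac{z_{j-1}+\rho}{z_j+\rho}$, and the logarithms telescope.

**Remark 2.1.** If all steps are positive, $\mathcal G_k$ does not depend on tie-breaking. Pull $h$ back to a simplex whose vertices $e_\star,e_0,\dots,e_k$ represent $\lambda_0,\tilde\lambda_0,\dots,\tilde\lambda_k$. Then subtract $\delta\|x\|^2+\delta^2\big((k+1)x_\star+\sum_jjx_j\big)$. For small $\delta>0$, the vertex $e_j$ is the unique subproblem solution at iteration $j$. The gap changes by $O(\delta)$, and the curvature rises by at most $O(\delta)$.

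**Proof of Theorem 2.1:** Take a trial step $\hat\lambda=\lambda_k+a(\tilde\lambda_k-\lambda_k)$ with $a\in(0,1]$. For $s\le j\le k$ put
$$\theta_j=1-(1-a)p_{j-1},\qquad u_j=h(\hat\lambda)-h(\lambda_j).$$
We have $\hat\lambda=\lambda_j+\theta_j(y-\lambda_j)$ for some $y\in Q$, so concavity gives
$$u_j\le\theta_jG_j\ . \tag{6}$$
Let $\gamma_j=u_j/\theta_j\le G_j$. For $j<k$ we have $\theta_j-\alpha_j=(1-\alpha_j)\theta_{j+1}$, so (2) yields
$$u_{j+1}\le u_j-\alpha_j\gamma_j+\tfrac12C\alpha_j^2=(1-\alpha_j)\theta_{j+1}\gamma_j+\tfrac12C\alpha_j^2\ .$$
Dividing by $\theta_{j+1}$ and iterating, we obtain
$$\gamma_k\le p_{s-1}G_s+\frac C2\sum_{j=s}^{k-1}\frac{\alpha_jr_j}{\theta_{j+1}}\ .$$
Inequality (2) for the trial step gives $\gamma_k\ge G_k-Ca/2$. Now choose $a=t/(1+t)\le t$. Then $1/\theta_{j+1}=1+p_j/(z_j+t)$, and (4) follows. ∎

**Proof of Theorem 2.2:** The upper bound is (4) with $s=0$, since $p_{-1}=0$. For the lower bound we give one instance for each term.

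*The term $D_k$.* The function minimized in (1) tends to infinity at both ends of $(0,\infty)$. Let $t$ be its minimizer and put $c_j=r_j/(z_j+t)$. Stationarity gives $\sum c_j^2=1$. Hence $t\le\sum c_j^2(z_j+t)=\sum c_jr_j$, and so $D_k\le2\sum c_jr_j$. Define
$$h(x)=-\tfrac12\|x\|^2,\qquad v_i=e_i-\tfrac12\sum_{j<i}c_je_j,\qquad Q=\operatorname{conv}\{0,v_0,\dots,v_k\}.$$
Then $C_{h,Q}$ is the squared diameter of $Q$, which is at most $13/4$.

Start at $\lambda_0=0$, where $\tilde\lambda_0=v_0$ is admissible. Suppose that $1\le m\le k$ and $\tilde\lambda_i=v_i$ for all $i<m$. Then $x=\lambda_m$ has $x_j=0$ for $j\ge m$. For $j<m$, the inequality $c_jz_j\le r_j$ gives
$$p_{m-1}x_j=r_j-\tfrac12c_j\sum_{j<i<m}r_i\ge\tfrac12r_j\ge0 .$$
Therefore $\nabla h(x)^Tv_i=\frac12\sum_{j<i}c_jx_j-x_i$ is largest at $i=m$, where it is nonnegative. So $\tilde\lambda_m=v_m$ is admissible. At $m=k$ we get $G_k\ge\frac14\sum c_jr_j\ge D_k/8$, and hence $\mathcal G_k\ge D_k/26$.

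*The term $P_k$.* Let $s<k$ be the last index with $\alpha_s>\frac12$. Then $\sum_{j<s}\alpha_jr_j\le(1-\alpha_s)p_s\le2\alpha_sr_s$, so $\sum_{j\ge s}\alpha_jr_j\ge P_k/3$. Define $h(y,\mu)=-\frac12\|y\|^2-\mu$ on
$$Q=\Big\{(y^+-y^-,\mu):\ y^+\in\operatorname{conv}\{0,e_0,\dots,e_k\},\ \ y^-\ge0,\ \ \tfrac12\|y^-\|^2\le\mu\le\tfrac12\Big\}.$$
Here $h^*=0$ and $C_{h,Q}\le(2\sqrt2)^2=8$.

Start at $0$, and let the subproblem return $0$ at all iterations before $s$. Suppose that at iteration $j\ge s$ the iterate $(y,\mu)$ has $y\ge0$, $\sum_iy_i\le1$, and $y_i=0$ for $i\ge j$. Then $(e_j-y,\frac12\|y\|^2)$ solves the subproblem, and the next iterate is
$$y'=(1-2\alpha_j)y+\alpha_je_j,\qquad\mu'=(1-\alpha_j)\mu+\tfrac12\alpha_j\|y\|^2.$$
The three properties persist, because $y=0$ at iteration $s$ and $\alpha_j\le\frac12$ for $s<j<k$. The quantity $\Phi=\mu+\frac16\|y\|^2$ satisfies $\Phi'\ge(1-\alpha_j)\Phi+\alpha_j^2/6$. Thus at iteration $k$,
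$$G_k\ge h^*-h(\lambda_k)\ge\Phi\ge\tfrac16\sum_{j\ge s}\alpha_jr_j\ge P_k/18 .$$
Dividing $h$ by $8$ gives the bound $P_k/144$. Finally, $\max\{P_k/144,\,D_k/26\}\ge(P_k+D_k)/170$. ∎

**Proof of Theorem 2.3:** We use the family of objectives in Proposition A.1, with $\epsilon=0$. Choose $\kappa\in(0,1)$ so small that
$$\frac{1-\kappa}{(1+2\kappa)(1+\kappa/\eta)(1+20\kappa)}\ge1-\eta ,$$
and let $M=8/(\kappa^3\eta^2)$. We may assume that $J$ is nonempty, so $\rho\le\zeta/M\le1/M$.

Group the indices $j\in J$ by the integer $n\ge0$ for which $(1+\kappa)^{-n-1}<z_j\le(1+\kappa)^{-n}$. For a nonempty group $b$ with first index $s$ and last index $s'$, let $I_b=\{s,\dots,s'\}$. These intervals are disjoint, since $z_j$ is monotone. Put $z^{(b)}=z_{s-1}$. For $j\in I_b$ we have
$$z^{(b)}\le(1+1/M)z_s\le(1+2\kappa)z_j,\qquad p_{s'}\le p_j+\kappa\le(1+\kappa/\eta)p_j\ . \tag{7}$$
Summing a geometric series also gives $\sum_b1/z^{(b)}\le4/(\kappa\zeta)$.

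Set $a_j=r_j/p_{s'}$ for $j\in I_b\cap J$ and $a_j=0$ for the other $j\in I_b$, and set
$$\bar a_b=\frac\rho\eta,\qquad E_b=\frac1{2p_{s'}}\sum_{j\in I_b\cap J}r_j^2,\qquad w_b=\frac{\kappa E_b}2,\qquad d_b=\frac{(1-\kappa)E_b}{z^{(b)}}\ .$$
Discard every block with $E_b<\rho^2/(\kappa\eta)^2$. The discarded values $d_b$ sum to at most $4\rho^2/(\kappa^3\eta^2\zeta)\le M\rho^2/\zeta$.

A retained block has $\bar a_b^2/w_b\le2\kappa$. Since $E_b\le\rho z^{(b)}/(2\eta)$, it also has $d_b^2/w_b\le\rho/(\kappa\eta z^{(b)})$. Proposition A.1(i) therefore gives
$$C_{h,Q}\le1+\frac2{\eta M}+18\kappa+\frac8{\kappa^2\eta M}\le1+20\kappa .$$

Start at $e_\star$ and choose $\tilde\lambda_m=e_m$ for all $m$. If $m\in I_b$, then the coordinates $j<m$ of $\lambda_m$ in $I_b$ equal $r_j/p_{m-1}\ge a_j$. So this choice is admissible by Proposition A.1(ii). At $\lambda_k$ we have $L_b=E_b$ and $Z_b=z^{(b)}$, and hence $L_b-d_bZ_b=2w_b$. Each retained block thus contributes at least $d_b$ to $G_k$. Consequently
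$$\mathcal G_k\ge\frac1{1+20\kappa}\sum_{\text{all }b}d_b-\frac{M\rho^2}\zeta\ ,$$
and (7), with our choice of $\kappa$, completes the proof. ∎

## 3 Computational Guarantees for Specific Step-size Sequences

### 3.1 The Standard Sequence and Simple Averaging

**Bound 3.1.** *Let $c>1$ and $\alpha_j=c/(j+c)$. For all $k\ge1$,*
$$G_k\le\frac{cC}{2(k+c-1)}\Big(\ln(k+1)+2+\frac c{c-1}\Big),$$
*and $\mathcal G_k=(\frac c2+o(1))\ln k/k$. In particular, the rule $2/(j+2)$ satisfies $G_k\le C(\ln(k+1)+4)/(k+1)$, with a sharp leading constant.*

Simple averaging is the case $c=1$. There $r_j=1/k$ and $P_k=\frac1k\sum_{i=1}^k\frac1i$. By Theorem 2.2 and (5), both the FW gap and the optimality gap have worst case $\Theta(C\ln k/k)$. So the logarithm in the optimality gap bound of [7, Bound 3.2] cannot be removed.

**Proof of Bound 3.1:** Since $r_{j+1}/r_j=(j+c)/(j+1)$, the largest weight is $\rho=r_{k-1}=c/(k+c-1)$. We have $P_1=1$ and $P_{k+1}=(1-\alpha_k)P_k+\alpha_k^2$, so induction gives $P_k\le c\rho/(c-1)$. The upper bound now follows from Theorem 2.2 and (5), because $1+1/\rho\le k+1$.

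For the lower bound, fix $\eta\le1/(2c)$ and apply Theorem 2.3 with this $\rho$ and $\zeta=M\rho$. Consider $j=k-1-i$ with $i\le\eta k$. Then $z_j\le i\rho\le c\eta$ and $r_j\ge\rho p_j\ge\rho/2$. It follows that $z_j\ge i\rho/2$, so $j\in J$ once $i\ge2M$. Each such index contributes $r_j^2/(p_jz_j)\ge(1-c\eta)\rho/i$. Hence
$$\mathcal G_k\ge\tfrac12(1-\eta)(1-c\eta)\rho\,(\ln k-O(1)),$$
and we let $\eta\to0$. ∎

### 3.2 Sequences that Do Not Depend on the Horizon

One might hope to avoid the logarithm by using an irregular sequence. This is impossible.

**Bound 3.2.** *Every infinite predetermined sequence satisfies*
$$\limsup_{k\to\infty}\frac{k\,\mathcal G_k}{\ln k}\ge\frac12\ .$$

The constant $\frac12$ cannot be increased, as Bound 3.1 shows when $c\downarrow1$.

**Proof of Bound 3.2:** Suppose that $\mathcal G_k\le\gamma\ln k/k$ for all large $k$, where $\gamma<\frac12$. Write $z_{j,k}$ for $z_j$ at horizon $k$, and put $T_n=\sum_{i=1}^{n-1}\alpha_i$. By Theorem 2.2, both $P_k$ and $D_k$ are $O(\ln k/k)$. This has three consequences.

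- Since $D_{k+1}\ge2\alpha_k$, we have $\alpha_k=O(\ln k/k)$.
- Since $P_n\ge r_0=\prod_{i=1}^{n-1}(1-\alpha_i)$ and $\sum\alpha_i^2<\infty$, we have $T_n\ge(1-o(1))\ln n$.
- If $z_{j,k}\le\frac12$, then $\frac14\le p_j^2\le(j+1)P_k$. Hence $j=\Omega(k/\ln k)$ and $r_j\le\alpha_j=O(\ln^2k/k)$.

Fix $\eta\le\frac12$. Apply Theorem 2.3 with $\rho$ a suitable multiple of $\ln^2k/k$ and with $\zeta=\zeta_k:=\ln^4k/k$. Since $r_j^2/p_j=\alpha_j^2p_j$, we obtain for large $k$
$$\gamma\ge\frac{(1-\eta)^2}2\cdot\frac k{\ln k}\sum_{j:\ \zeta_k\le z_{j,k}\le\eta}\frac{\alpha_j^2}{z_{j,k}}-O\Big(\frac1{\ln k}\Big). \tag{8}$$

We now average over $k$. Given $n$, let $N$ be the first index with $T_N\ge T_n+1$. Then $T_N\le T_n+2$, and $z_{j,N}\ge1-e^{-1}>\eta$ for all $j<n$.

For fixed $j$, the sequence $z_{j,k}$ starts at $0$ when $k=j+1$ and has increments in $[0,\alpha_k]$. Thus $\alpha_k/z_{j,k}\ge\ln(z_{j,k+1}/z_{j,k})$ whenever $z_{j,k}>0$. If $j$ is large, all of these increments are at most $\zeta_j$. So there is a constant $j_0\ge3$ such that, for $j_0\le j<n$,
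$$\sum_{k<N:\ \zeta_j\le z_{j,k}\le\eta}\frac{\alpha_k}{z_{j,k}}\ge\ln\frac\eta{2\zeta_j}\ge(1-\eta)\ln j .$$
Multiply (8) by $\alpha_k$ and sum over $j_0<k<N$. For $k>j\ge j_0$, with $j_0$ large, we have $\zeta_k\le\zeta_j$ and $k/\ln k\ge j/\ln j$. Therefore
$$(\gamma+o(1))T_n\ge\frac{(1-\eta)^3}2\sum_{j=j_0}^{n-1}j\alpha_j^2\ge\frac{(1-\eta)^3}2\cdot\frac{(T_n-T_{j_0})^2}{\ln n}\ ,$$
where the last step is the Cauchy-Schwarz inequality. As $T_n\ge(1-o(1))\ln n$, this gives $\gamma\ge(1-\eta)^3/2$. For small $\eta$ we have a contradiction. ∎

### 3.3 A Horizon Fixed in Advance

The near symmetry of (1) suggests weights that decay at both ends. Given $k$, let
$$\alpha_j=1-\frac{\sin^2\phi_j}{\sin^2\phi_{j+1}}\ ,\qquad\phi_j=\frac{\pi j}{2k}\ ,\qquad 0\le j<k. \tag{9}$$
These steps require no knowledge of $C$.

**Bound 3.3.** *The steps (9) give $\mathcal G_k\le\frac{\pi^2}{2k}+O(k^{-3/2})$. The infimum of $\mathcal G_k$ over all predetermined sequences is $(\frac{\pi^2}2+o(1))/k$.*

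**Proof of Bound 3.3:** Put $\delta=\pi/(2k)$. Under (9) we have $p_j=\sin^2\phi_{j+1}$ and $r_j\le2\delta\sin\phi_{j+1}\cos\phi_j$. Also,
$$\cos^2\phi_j\le(\sqrt{z_j}+\delta)^2\le(z_j+t)(1+\delta^2/t).$$
The sums of $\cos^2\phi_j$ and of $\sin^2\phi_{j+1}$ over $0\le j<k$ both equal $(k+1)/2$. Hence
$$P_k+D_k\le t+4\delta^2(k+1)(1+\delta^2/t),$$
and $t=k^{-3/2}$ proves the first claim.

For the lower bound, take any sequence with $\mathcal G_k\le5/k$. Theorem 2.2 gives $\sum r_j^2\le P_k\le850/k$. Thus $\max_jr_j=O(k^{-1/2})$, and for any $K>0$ the weights exceeding $K/k$ have sum at most $850/K$. Apply Theorem 2.3 with $\rho=K/k$ and $\zeta=\eta$; its error term is $O(k^{-2})$. The Cauchy-Schwarz inequality gives
$$k\sum_{j\in J}\frac{r_j^2}{p_jz_j}\ge\Big(\sum_{j\in J}\frac{r_j}{\sqrt{p_j(1-p_j)}}\Big)^2 .$$
The inner sum is a Riemann sum from which the large weights have been removed. It is therefore at least
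$$\int_\eta^{1-\eta}\frac{dp}{\sqrt{p(1-p)}}-\frac{850}{K\sqrt{\eta(1-\eta)}}-o(1),$$
uniformly over the sequences considered. Let $k\to\infty$, then $K\to\infty$, and then $\eta\to0$. The integral tends to $\pi$. ∎

## 4 Computational Guarantees for Adaptive Step-sizes

In this section the step-size rule applies from iteration $0$, with no pre-start step.

| Step-size rule | Worst case of $G_k/C$ |
|---|---|
| Exact line-search | $\Theta(k^{-1/2})$ |
| Short step $\min\{1,G_k/C\}$ | $k^{-2/3+o(1)}$ |
| Dynamic warm-start rule of [7], with $C$ known | $O(\ln k/k)$ |
| Simple averaging | $\Theta(\ln k/k)$ |
| $2/(k+2)$ | $(1+o(1))\ln k/k$ |
| Best predetermined steps for a known horizon | $(\pi^2/2+o(1))/k$ |

*Figure 1: The FW gap of the $k$-th iterate.*

### 4.1 The Short Step

The short step, which goes back to [5], maximizes the right side of (2). We include a damping factor $\nu\in(0,1]$, which also models an overestimate of the curvature:
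$$\alpha_j=\min\{1,\ \nu G_j/C\}. \tag{10}$$

**Bound 4.1.** *Under (10), for all $k\ge16$,*
$$G_k\le\frac C\nu\Big(\frac{16}k\Big)^{2/(2+\nu)}.$$
*Conversely, for every $\beta>2/(2+\nu)$ and all sufficiently large $k$, there are an instance with $C_{h,Q}\le C$ and a run with $G_k\ge Ck^{-\beta}$.*

The undamped step therefore has exponent $2/3$, and damping improves the exponent continuously.

**Proof of Bound 4.1:** *Upper bound.* Scale so that $C=1$, and put $\sigma=1-\nu/2\in[\frac12,1)$. By (2), step $j$ increases $h$ by at least $\sigma\alpha_jG_j$.

We first locate a small gap by the standard argument. Let $g_j=\nu G_j$ and $\delta_j=\nu(h^*-h(\lambda_j))\le g_j$. Then $\delta_{j+1}\le\delta_j-\frac12\min\{g_j,g_j^2\}$. Also $\delta_1\le1$: this follows from (2) if $\alpha_0=1$, and from $\delta_0\le g_0<1$ otherwise. Induction gives $\delta_j\le2/(j+1)$ for $j\ge1$. Summing the decrease over $\lceil k/2\rceil\le j\le k$ yields an index $s\le k$ with $\nu G_s\le4/k$.

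Next we bound the rebound. Let $m$ maximize $G_m$ over $s\le m\le k$, and put $a=\alpha_m$. We may assume $a>0$. Define $\theta_j$ and $u_j$ as in the proof of Theorem 2.1, with horizon $m$ and $\hat\lambda=\lambda_{m+1}$. Then $u_j\ge0$, and (6) gives, for $s\le j<m$,
$$u_{j+1}\le u_j-\sigma\alpha_jG_j\le u_j\exp(-\sigma\alpha_j/\theta_j).$$
Since $0\le\theta_j-\theta_{j+1}\le\alpha_j\le a$, we also have
$$\ln\frac{\theta_j}{\theta_{j+1}}\le\frac{\theta_j-\theta_{j+1}}{\theta_{j+1}}\le\frac{\alpha_j}{\theta_j}+a\Big(\frac1{\theta_{j+1}}-\frac1{\theta_j}\Big).$$
Summing, with $\theta_m=a$, shows that $\sum_{j=s}^{m-1}\alpha_j/\theta_j\ge\ln(\theta_s/a)-1$. Therefore
$$\sigma aG_m\le u_m\le e^\sigma(a/\theta_s)^\sigma\,\theta_sG_s\le e^\sigma a^\sigma G_s\ .$$
As $e^\sigma/\sigma<4$, we conclude that $\nu G_m\,a^{\nu/2}\le16/k\le1$. Whether $a=1$ or $a=\nu G_m$, it follows that $\nu G_k\le\nu G_m\le(16/k)^{2/(2+\nu)}$.

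*Lower bound.* We use Proposition A.1 to make the gap grow by a fixed factor from each block to the next. Fix $\eta\le1/40$. Put $C=1+\eta$ and $\mu=\nu/C$, so that (10) reads $\alpha_j=\min\{1,\mu G_j\}$. Define
$$\epsilon=\frac\eta{\mu k},\qquad\xi=\tfrac12\mu\eta(1-20\eta),\qquad\gamma_b=\epsilon(1+\xi)^b,\qquad\tau_b=\eta(1-\eta)^b .$$
Here $\gamma_b$ will approximate the gap in block $b$, and $\tau_b$ will control the sum of the remaining step-sizes. Let $N$ be the first index with $\gamma_N/\tau_N>\eta^4$; for large $k$ we have $N\ge1$.

For $0\le b<N$, block $b$ has $n_b=\lfloor\eta\tau_b/(\mu\gamma_b)\rfloor$ indices. Since $\sum_bn_b\le k$, we can place the blocks consecutively, in increasing order, at the end of $\{0,\dots,k-1\}$. With $E_b=\frac12\mu\eta\tau_b\gamma_b$, set
$$a_j=\bar a_b=(1-6\eta)\mu\gamma_b\quad(j\in I_b),\qquad d_b=\xi\gamma_b,\qquad w_b=\eta E_b\ .$$
For $b<N$, the ratios $\gamma_b/\tau_b$ are at most $\eta^4$ and have sum at most $\eta^3$. Hence $\bar a_b\le\eta^5$, $\bar a_b^2/w_b\le2\eta^2$, and $\sum_bd_b^2/w_b\le\eta^3/2$. Proposition A.1(i) gives $C_{h,Q}\le1+\eta=C$.

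Start at $e_\star$. We show by induction on $m$ that $\tilde\lambda_m=e_m$ is admissible, that $G_m\le\epsilon$ before the first block, and that
$$(1-3\eta)\gamma_b\le G_m\le(1+4\eta)\gamma_b\qquad\text{for }m\in I_b\ . \tag{11}$$
Assume these claims for all iterations before $m$, and let $x=\lambda_m$. The steps taken before the first block sum to at most $k\mu\epsilon=\eta$. The steps taken from the start of block $b$ onward sum to at most $(1+4\eta)\tau_b$. So all steps taken sum to at most $3\eta$, and
$$x_\star\ge1-3\eta,\qquad Z_b(x)\le(1+4\eta)\tau_b,\qquad x_j\ge(1-3\eta)^2\mu\gamma_b\ge a_j\quad(j\in I_b,\ j<m).$$
By Proposition A.1(ii), $e_m$ is admissible. Moreover, $n_b\ge(1-\eta)\eta\tau_b/(\mu\gamma_b)$, so every completed block satisfies
$$L_b(x)\ge\tfrac12n_b\bar a_b^2\ge(1-13\eta)E_b\ge\big[(1-20\eta)(1+4\eta)+\tfrac32\eta\big]E_b\ge d_bZ_b(x)+\tfrac32w_b\ .$$
Each completed block therefore contributes at least $d_b=\gamma_{b+1}-\gamma_b$ to $G_m$. This proves the lower estimate in (11). The upper estimate in Proposition A.1(ii) gives $G_m\le\epsilon$ before the first block, and $G_m\le\gamma_{b+1}+3\eta\bar a_b\le(1+4\eta)\gamma_b$ for $m\in I_b$. The induction is complete.

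At $m=k$ all blocks are complete, so the same argument gives $G_k\ge(1-3\eta)\gamma_N$. By the definition of $N$,
$$\gamma_N\ge\epsilon\,(\eta^5/\epsilon)^\omega,\qquad\text{where }\ \omega=\frac{\ln(1+\xi)}{\ln(1+\xi)-\ln(1-\eta)}\ .$$
Thus $G_k=\Omega(k^{-(1-\omega)})$ for fixed $\eta$ and $\nu$. As $\eta\to0$, we have $1-\omega\to2/(2+\nu)$. Choosing $\eta$ so that $1-\omega<\beta$ and rescaling $h$ finishes the proof. ∎

### 4.2 Exact Line-Search

For exact line-search, the estimate (3) already has the correct order.

**Bound 4.2.** *Exact line-search gives $G_k\le2C/\sqrt{k+3}$ for $k\ge1$. For each $k\ge1$, there are a quadratic instance with $C_{h,Q}\le C$ and a run with $G_k\ge C/(8\sqrt k)$.*

**Proof of Bound 4.2:** Exact line-search satisfies $h^*-h(\lambda_k)\le2C/(k+3)$ for $k\ge1$ [7, Section 3]. Apply (3) with $a=2/\sqrt{k+3}$.

For the lower bound, take $h(x)=-\frac12\|x\|^2$ on
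$$Q=\operatorname{conv}\{e_0,\dots,e_{k-1},\ k^{-1/2}e_k,\ -e_k\},$$
so that $C_{h,Q}\le4$. Start at $e_0$. If $\lambda_j$ is the average of $e_0,\dots,e_j$ and $j<k-1$, then $\tilde\lambda_j=e_{j+1}$ is admissible, and line-search produces the next average. At iteration $k-1$ the vertex $k^{-1/2}e_k$ is admissible. It is orthogonal to $\lambda_{k-1}$ and has the same norm, so line-search moves to the midpoint. Testing the vertex $-e_k$ then gives $G_k\ge1/(2\sqrt k)$. ∎

### 4.3 The Dynamic Warm-Start Rule

Let $B_j$ be a nonincreasing sequence of upper bounds on $h^*$ with $B_j\le h(\lambda_j)+G_j$, and put $g_j=B_j-h(\lambda_j)$. With its curvature estimate held at $C$, the dynamic rule of Freund and Grigas is $\alpha_j=g_j/(C+g_j)$. In our indexing, they prove that $g_j\le2C/j$ for $j\ge1$ [7, Bound 4.2]. This rule uses the best bound found so far, so a rising FW gap does not lengthen its steps.

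**Bound 4.3.** *Under this rule, $G_k\le C(14\ln k+6)/k$ for all $k\ge4$.*

**Proof of Bound 4.3:** For $j\ge k/2$ we have $g_j\le4C/k\le C$ and $\alpha_j\le4/k$. If $G_s\le12C\ln k/k$ for some $s$ with $k/2\le s<k$, the claim follows from (4) and (5) with $\rho=4/k$.

Otherwise, since $C\alpha_j\le g_j\le G_j$, inequality (2) gives
$$g_{j+1}\le g_j-\tfrac12\alpha_jG_j\le g_je^{-G_j/(4C)}\le g_j\,k^{-3/k}$$
for $k/2\le j<k$. There are at least $k/3$ such indices, so $h^*-h(\lambda_k)\le g_k\le4C/k^2$. Now apply (3) with $a=1/k$. ∎

## 5 Analysis of the Frank-Wolfe Method with Randomized Block Updates

Let $Q=Q_1\times\dots\times Q_n$. At iteration $j\ge0$, the method of Lacoste-Julien et al. [13] picks one factor uniformly at random and takes a Frank-Wolfe step of size $2n/(j+2n)$ in that factor. Let $C^\otimes$ be the sum of the curvature constants for moves within the individual factors. Evaluating the full gap $G_k$ costs $n$ subproblems, and the gap guarantees of [13] concern an unspecified iterate or an average. The next bound applies to the iterate that the method actually holds.

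**Bound 5.1.** *For all $k\ge2n$,*
$$\mathbb E\,G_k\le\frac{nC^\otimes(\ln(k+1)+4)}k+\frac{4n^2G_0}{k^2}\ .$$

**Proof of Bound 5.1:** Put $\alpha_j=2/(j+2n)$ and $C=nC^\otimes$. Averaging over the chosen factor shows that (2) holds in expectation. Let $\hat\lambda$ result from one more random block step from $\lambda_k$, of size $na\le1$.

We check that (6) also holds in expectation. Fix $j$ and define
$$R(\lambda)=\max_{y\in Q}\nabla h(\lambda_j)^T(y-\lambda).$$
This is a sum of $n$ nonnegative terms, one for each factor, and $R(\lambda_j)=G_j$. A block step of size $n\alpha$ leaves the affected term at least $1-n\alpha$ times its previous value. In conditional expectation it therefore leaves $R$ at least $1-\alpha$ times its previous value. Hence $\mathbb E R(\hat\lambda)\ge(1-\theta_j)\mathbb EG_j$. Concavity gives $u_j\le G_j-R(\hat\lambda)$, and so $\mathbb Eu_j\le\theta_j\mathbb EG_j$.

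The proof of Theorem 2.1 used only (2) and (6). Thus (4) holds for expected gaps whenever $t/(1+t)\le1/n$. With $\rho=2/(k+2n-1)$, direct calculation gives
$$r_j=\rho\,\frac{j+2n-1}{k+2n-2}\le\rho,\qquad\sum_j\alpha_jr_j\le2\rho,\qquad p_{-1}\le\frac{4n^2}{k^2}\ .$$
The choice $t=2\rho$ is permitted because $k\ge2n$, and (5) completes the proof. ∎

## 6 Summary/Conclusions

For predetermined steps, the worst-case optimality gap is governed by the forward sum $P_k$ of Freund and Grigas. The worst-case FW gap is governed by $P_k$ together with the backward sum $D_k$. This accounts for the logarithm under the standard rule, shows that no horizon-free predetermined sequence avoids it, and identifies asymptotically optimal steps for a known horizon. The same methods show that line-search and the short step have polynomially worse last-iterate certificates.

Three points are left unresolved. Theorem 2.3 omits the earliest weights, so it does not give the leading constant for simple averaging. Bound 4.1 determines the exponent of the short step but leaves a factor $k^{o(1)}$. We also have no matching lower bound for the dynamic warm-start rule. Finally, since our hard instances grow with $k$, it would be interesting to know which of these separations persist on a single instance of fixed dimension.

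## A Appendix

This appendix constructs the objectives used in Theorem 2.3 and Bound 4.1. Within a block of iterations, each step incurs nearly the full curvature loss allowed by (2). The accumulated loss switches on a term that makes all later vertices more attractive, and this term stays on until iteration $k$. When a block contains many steps, the switching adds little curvature.

Let $Q$ be the unit simplex with vertices $e_\star,e_0,\dots,e_k$. For $a\ge0$ define
$$\varphi_a(y)=\max_{0\le g\le a}\{gy-\tfrac12g^2\},\qquad\text{so that}\quad\varphi_a'(y)=\min\{a,\max\{0,y\}\}.$$
Fix $\epsilon\ge0$ and disjoint intervals $I_b\subseteq\{0,\dots,k-1\}$, called blocks. Block $b$ has first index $s_b$, parameters $d_b\ge0$ and $w_b>0$, and thresholds $a_j\in[0,\bar a_b]$ for $j\in I_b$. Put $\psi_b=\varphi_{w_b}/w_b$, and define
$$A_b(x)=\sum_{j\in I_b}\varphi_{a_j}(x_j),\qquad L_b(x)=\tfrac12\sum_{j\in I_b}a_jx_j,\qquad Z_b(x)=\sum_{j=s_b}^kx_j\ ,$$
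$$U_b=A_b+\psi_b(L_b-A_b),\qquad h(x)=-\epsilon x_\star-\sum_b\psi_b\big(U_b(x)-d_bZ_b(x)\big).$$

**Proposition A.1.**

*(i) The function $h$ is concave and continuously differentiable, and*
$$C_{h,Q}\le1+2\max_b\bar a_b+9\max_b\frac{\bar a_b^2}{w_b}+2\sum_b\frac{d_b^2}{w_b}\ .$$

*(ii) Let $0\le m\le k$, and let $x\in Q$ satisfy $x_j=0$ for $j\ge m$. If $m$ lies in a block $I_b$, assume also that $x_j\ge a_j$ for all $j\in I_b$ with $j<m$. Then $e_m$ maximizes $\nabla h(x)^T\lambda$ over $Q$. The FW gap at $x$ equals $\epsilon x_\star+\sum_b\Gamma_b$, where:*

- *$\Gamma_b=0$ if $s_b\ge m$;*
- *$0\le\Gamma_b\le d_b+\bar a_b\sum_{j\in I_b}x_j$ for every $b$;*
- *$\Gamma_b\ge d_b$ if $L_b(x)\ge d_bZ_b(x)+\frac32w_b$.*

**Proof.** The function $\psi_b$ is convex, with $0\le\psi_b'\le1$ and $\psi_b''\le1/w_b$ almost everywhere. Its derivative is $0$ on $(-\infty,0]$ and $1$ on $[w_b,\infty)$. Moreover,
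$$U_b=\max_{0\le q\le1}\big\{(1-q)A_b+qL_b-\tfrac12w_bq^2\big\}.$$
So $U_b$ is convex, $U_b(0)=0$, and $U_b\ge L_b-w_b/2$. Its gradient is $(1-q)\nabla A_b+q\nabla L_b$ with $q=\psi_b'(L_b-A_b)$. This vector has entries in $[0,\bar a_b]$ on $I_b$ and vanishes elsewhere. Concavity and continuous differentiability of $h$ follow.

(i) Take $x,x'\in Q$, and put $\delta=x'-x$ and $\ell_b=\sum_{j\in I_b}|\delta_j|$. The function $F(\tau)=-h(x+\tau\delta)$ is continuously differentiable and piecewise polynomial. Using dots for derivatives in $\tau$, we have almost everywhere
$$\ddot F\le\sum_b\ddot A_b+\sum_b\frac{(\dot L_b-\dot A_b)^2+(\dot U_b-d_b\dot Z_b)^2}{w_b}\ .$$
Here $|\dot L_b-\dot A_b|\le\frac12\bar a_b\ell_b$, $|\dot U_b|\le\bar a_b\ell_b$, and $|\dot Z_b|\le1$. Since $\sum_b\ell_b^2\le4$, the second sum is at most $9\max_b\bar a_b^2/w_b+2\sum_bd_b^2/w_b$.

The first sum equals $\sum\delta_j^2$, taken over the block indices with $0<x_j+\tau\delta_j<a_j$. Those with $\delta_j>0$ contribute at most $1$. Let $\bar a=\max_b\bar a_b$. An index in this sum with $\delta_j<0$ satisfies $(1-\tau)|\delta_j|\le x_j+\tau\delta_j<\bar a$, so such indices contribute at most $\bar a/(1-\tau)$. Claim (i) now follows from
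$$F(\alpha)-F(0)-\alpha\dot F(0)=\int_0^\alpha(\alpha-\tau)\ddot F(\tau)\,d\tau\qquad\text{and}\qquad\int_0^\alpha\frac{\alpha-\tau}{1-\tau}\,d\tau\le\alpha^2 .$$

(ii) Put $q_b=\psi_b'(U_b(x)-d_bZ_b(x))\in[0,1]$. If $s_b\ge m$, then $U_b(x)=Z_b(x)=0$, and so $q_b=0$. We have $\partial_\star h=-\epsilon\le0$, and for $0\le j\le k$,
$$\partial_jh(x)=\sum_{b:\ s_b\le j}q_bd_b-\sum_bq_b\,\partial_jU_b(x)\le\sum_bq_bd_b\ .$$
Equality holds at $j=m$ provided that $\partial_mU_b(x)=0$ for every $b$. This is clear if $m\notin I_b$. If $m\in I_b$, then each $x_j$ with $j\in I_b$ is either $0$ or at least $a_j$, so $\varphi_{a_j}(x_j)\ge\frac12a_jx_j$. Thus $L_b(x)\le A_b(x)$, and $\partial_mU_b(x)=\varphi_{a_m}'(0)=0$.

Hence $e_m$ is a maximizer, and the gap has the stated form with
$$\Gamma_b=q_b\big[\nabla U_b(x)^Tx+d_b(1-Z_b(x))\big].$$
The first two properties of $\Gamma_b$ are immediate. Under the hypothesis of the third, $U_b(x)-d_bZ_b(x)\ge w_b$, so $q_b=1$. Convexity and $U_b(0)=0$ give $\nabla U_b(x)^Tx\ge U_b(x)\ge d_bZ_b(x)$, and therefore $\Gamma_b\ge d_b$. ∎
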